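# Weakly Optimizing Combinatorial Functions: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional optimization from samples (DOPS), an algorithm sees exact values of an unknown set function on random sets, and must then select a nearly best one of $m$ random candidates. Selecting almost without fail is known to be essentially as hard as learning. We determine how much is gained by tolerating failure. Fix any class of nonnegative set functions and any approximation factor, and consider the best success probability that polynomially many samples can guarantee under every distribution. We prove that, as $m\to\infty$, it is asymptotic to one of

$$1,\qquad \frac{\ln m}{m},\qquad \frac{\ln\ln m}{m},\qquad \frac{\ln\ln\ln m}{m},\qquad\dots,\qquad \frac1m .$$

A learning-theoretic index of the class determines which rate applies, and every rate occurs for some class of monotone submodular functions. For every $m$ we also find the exact success probability above which a selector can always be boosted to full DOPS. With 100 candidates it is about 5.5%.

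## 1. Introduction

Many decisions consist of choosing a set under an objective that is known only through past examples. Finding an approximate global optimum in this way is impossible even for coverage functions (Balkanski et al., 2017). Rosenfeld, Balkanski, Globerson and Singer (2018) therefore proposed competing only with the best of $m$ candidates drawn from the training distribution. They call a class $\alpha$-DOPS if, with probability $1-\delta$ over $\mathrm{poly}(n,m,1/\epsilon,1/\delta)$ samples, one can select an $\alpha$-approximately best candidate with probability $1-\epsilon$.

Their main theorem ties this task to PMAC learning (Balcan & Harvey, 2011). Learning implies DOPS. The converse holds up to a constant factor in the approximation, with a sample cost that depends on the logarithm of the range of the function.

That converse starts from a selector for two candidates that almost never fails, which leaves room for improvement. An application with hundreds of candidates might be well served by a selector that is right one time in ten. One could hope to achieve this for classes that cannot be learned. To study the question, we measure the best success probability that a class allows.

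**Definition 1** (Success probability). *Let $\mathcal F=(\mathcal F_n)$ be a class of functions $f:2^{[n]}\to[0,\infty)$, and let $\alpha=\alpha(n)\ge1$ and $m\ge 2$. A **selector** receives $M$ samples $(S,f(S))$ and $m$ unlabeled candidates $S_1,\dots,S_m$, with all sets drawn i.i.d. from $\mathcal D$. It returns a position $j$, and **succeeds** if*

$$\alpha f(S_j)\ \ge\ \max_i f(S_i).$$

*We write $\sigma_m(\mathcal F,\alpha)$ for the supremum of all $s$ such that some selector with $M=\mathrm{poly}(n)$ succeeds with probability at least $s$, for all large $n$, all $f\in\mathcal F_n$ and all $\mathcal D$.*

The probability is over the samples, the candidates and the selector's coins. The polynomial may depend on $m$ and $s$. Guessing gives $\sigma_m\ge1/m$, and an $\alpha$-DOPS class has $\sigma_m=1$.

Our main result classifies the behavior between these extremes. Let $L(x)=\max\{1,\ln x\}$, let $L_k$ be its $k$-fold iterate, and put $L_0(x)=x$ and $L_\infty(x)=1$. We show that every pair $(\mathcal F,\alpha)$ has an *index* $k\in\{0,1,2,\dots,\infty\}$ such that

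$$\sigma_m(\mathcal F,\alpha)=(1+o(1))\,\frac{L_k(m)}{m}\qquad\text{as } m\to\infty. \tag{1}$$

Thus no class has an optimal success probability that tends to $1/10$, or behaves like $m^{-1/2}$, like $\sqrt{\ln m}/m$, or even like $2/m$. The index counts the ranges of values on which a learner must be excused. The same law holds for polynomial-time algorithms, with the index defined through polynomial-time learners.

The first gap has a closed form for every $m$. If

$$\sigma_m(\mathcal F,\alpha)\ >\ 1-\Big(1-\frac1m\Big)m^{-1/(m-1)} \tag{2}$$

for a single $m$, then $\mathcal F$ is $\alpha$-DOPS. This fails if equality is allowed. The experiments of Rosenfeld et al. use between 100 and 500 candidates. At those two sizes, distribution-free success guarantees of 6% and 1.5% are already as hard to obtain as full DOPS.

We then compute the index for several standard classes. For XOS and subadditive functions with $\alpha=n^a$, it equals $\lfloor 1/(2a)\rfloor$ whenever $1/(2a)$ is not an integer. For monotone submodular functions it equals $1$ when $1/4<a<1/3$, and it is infinite when $\alpha=n^{o(1)}$.

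Apart from Rosenfeld et al. (2018), the closest work concerns thresholds for boosting (Schapire, 1990). Brukhim et al. (2023) and Bressan et al. (2024) found hierarchies of thresholds for multiclass prediction and related them to list learning. We borrow from Bressan et al. the idea that a threshold should be the value of a guessing game. Their results concern a loss at a single point and a finite set of labels. Here values are real, and candidates from different parts of the domain compete with each other. List size does not determine the outcome: every finite positive index occurs for a class in which each set has only two possible values, both known in advance (Sec. 3.2). We credit the standard tools in our proofs where they are used.

## 2. Weak optimization and learning

This section proves Eq. (1). We first turn a learner into a selector. We then show that any selector that beats a certain game can be turned into a better learner.

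We write $x\ll y$ for $\alpha x<y$. This relation is transitive. A **band** is an interval $[t,\alpha t]$ with $t\ge0$. All guarantees are required for sufficiently large $n$. When we discuss running time, real arithmetic and biased coin flips have unit cost, and hypotheses must be evaluable in polynomial time.

**Definition 2** (Learning with $k$ bands). *A class $\mathcal F$ is **$(\alpha,k)$-learnable** if some algorithm does the following for every $f$ and $\mathcal D$. Given a threshold $z\ge0$, parameters $\epsilon,\delta$, and $\mathrm{poly}(n,1/\epsilon,1/\delta)$ samples, it outputs $h:2^{[n]}\to\{0,1\}$ and at most $k$ bands. With probability at least $1-\delta$, the output is such that $S\sim\mathcal D$ satisfies both of the following with probability at least $1-\epsilon$:*

- *(a) If $h(S)=1$, then $f(S)>z$.*
- *(b) If $h(S)=0$, then $f(S)\le\alpha z$ or $f(S)$ lies in one of the bands.*

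*The **index** $\kappa(\mathcal F,\alpha)$ is the least such $k$, or $\infty$ if there is none.*

The learner must tell values at most $z$ from values above $\alpha z$, but may miss high values in $k$ bands of its choice.

The matching obstacle is a game with $k\ge1$ types. Fix a probability vector $w$ on $[k]$ and a vector $p\in[0,1]^k$. Each position $j\in[m]$ independently receives a *type* $I_j\sim w$ and a bit $B_j\sim\mathrm{Bernoulli}(p_{I_j})$. Its *level* is $I_jB_j$, and it *wins* if no position has a higher level. A player sees only the types and tries to name a winner. Define

$$V_m(w,p)=\mathbb E\Big[\max_j\ \mathbb P[\,j\text{ wins}\mid I_1,\dots,I_m]\Big],\qquad u_k(m)=\min_{w,p}V_m(w,p).$$

The minimum exists by compactness. We prove the following estimates in Appendix A.

**Lemma 1.** *The value $u_1(m)$ is the right-hand side of Eq. (2). As $m\to\infty$, we have $u_k(m)\le(1+o(1))L_k(m)/m$ for each fixed $k\ge1$, and $\inf_k u_k(m)\le(1+o(1))/m$.*

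For the lower bound, set $d=m-1$ and

$$\ell_k(m)=\frac{L(d)}{1+L(d)}\cdot\frac{L_k\big(d/L(d)\big)}{d}.$$

Since $L(d/L(d))\sim\ln m$, we have $\ell_k(m)\sim L_k(m)/m$ for each fixed $k\ge1$.

**Theorem 1.** *Let $k=\kappa(\mathcal F,\alpha)$ and $m\ge2$.*

- *If $k=0$, then $\mathcal F$ is $\alpha$-DOPS and $\sigma_m=1$.*
- *If $1\le k<\infty$, then $\ell_k(m)\le\sigma_m\le u_k(m)$.*
- *If $k=\infty$, then $1/m\le\sigma_m\le\inf_r u_r(m)$.*

*In particular, Eq. (1) holds. The same statements hold when selectors and learners are both restricted to polynomial time.*

### 2.1. If $\mathcal F$ is learnable with $k$ bands then success $\ell_k(m)$ is achievable

The selector uses the learner to find a leading candidate. For $k\ge1$, it returns this leader only with probability about $1/\ln m$, and otherwise guesses among the other candidates. If the leader is almost always beaten, the candidates that beat it crowd into $k$ bands, and this helps the guess.

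**Theorem 2.** *If $\mathcal F$ is $(\alpha,k)$-learnable, then for every $\eta\in(0,1)$ some selector with $\mathrm{poly}(n,m,1/\eta)$ samples succeeds with probability at least $1-\eta$ if $k=0$, and at least $\ell_k(m)-\eta$ if $k\ge1$. It runs in polynomial time if the learner does.*

*Proof.* Let $K=\lceil 2m^2/\eta\rceil$ and $\xi=\eta/(2K(m+1))$. Draw $K$ samples and call their values *anchors*. Sampled reference points are also used by Balcan et al. (2016) and Rosenfeld et al. (2018). For each anchor $z$, run the learner on fresh samples with $\epsilon=\delta=\xi$, obtaining $h_z$ and its bands. Define

$$g(S)=\max\{z \text{ an anchor}: h_z(S)=1\},\qquad \max\emptyset=-\infty.$$

The *leader* $S^*$ is the candidate that maximizes $g$, with ties broken by independent uniform tags in $[0,1]$. Return the leader with probability $\theta$, and otherwise return one of the other $d$ candidates uniformly at random. We take $\theta=1$ if $k=0$, and $\theta=1/(1+L(d))$ if $k\ge1$.

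Let $E$ be the event that both of the following hold:

1. Every candidate satisfies (a) and (b) for every anchor.
2. Whenever $f(S_i)\ll f(S_j)$, some anchor $z$ satisfies $f(S_i)\le z\ll f(S_j)$.

The first condition fails with probability at most $K(m+1)\xi=\eta/2$. For the second, fix $i\ne j$ and condition on $S_j$. The anchors and $f(S_i)$ are $K+1$ i.i.d. values. A failure makes $f(S_i)$ the unique largest of those that are $\ll f(S_j)$, which has probability at most $1/(K+1)$ by symmetry. A union bound gives $\mathbb P[E]\ge1-\eta$.

Let $z^*$ be the smallest anchor greater than $g(S^*)$. Let $Y(S)$ be the number of bands of $z^*$ whose left endpoint is at most $f(S)$, with $Y\equiv0$ if $z^*$ does not exist. Then $Y(S)\in\{0,\dots,k\}$ is a nondecreasing function of $f(S)$.

We claim that, on $E$, a candidate $S'$ is a successful choice whenever $f(S')\ge f(S^*)$ and $S'$ maximizes $Y$ among the candidates. Suppose instead that $f(S')\ll f(S)$ for some candidate $S$. Then $f(S^*)\ll f(S)$, so some anchor $z$ has $f(S^*)\le z\ll f(S)$. By (a), $g(S^*)<f(S^*)\le z$. Hence $z^*$ exists, $z^*\le z$, and $f(S)>\alpha z^*$.

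Since $g(S)\le g(S^*)<z^*$, we have $h_{z^*}(S)=0$. By (b), $f(S)$ lies in a band $[t,\alpha t]$ of $z^*$. But then $f(S')<f(S)/\alpha\le t\le f(S)$, so $Y(S')<Y(S)$, a contradiction. This proves the claim, and with it the case $k=0$.

Now let $k\ge1$. Let $W$ be the event that the returned candidate maximizes $Y$, and either is the leader or has larger $Y$ than the leader. By the claim, the selector succeeds on $W\cap E$.

Condition on the training phase and on the leader's position, set and tag. This fixes the function $Y$ and the number $y=Y(S^*)$. The other $d$ candidates remain i.i.d., since each is conditioned only on ranking below the leader. Let $F_i$ be the conditional probability that such a candidate has $Y\le i$, so that $F_k=1$. The conditional probability of $W$ is

$$\frac{1-\theta}{d}\Big[\,c_0F_y^{\,d}+\sum_{i=y+1}^k d\,(F_i-F_{i-1})F_i^{\,d-1}\Big],\qquad c_0=\frac{\theta d}{1-\theta}=\frac d{L(d)}\in[1,d]. \tag{3}$$

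Each band costs one logarithm, because for $1\le c\le d$ and $0\le x\le x'$,

$$c\,x^d+d\,(x'-x)(x')^{d-1}\ \ge\ L(c)\,(x')^d. \tag{4}$$

Eq. (4) is immediate if $d=1$ or $x'=0$. Otherwise scale to $x'=1$. The left side is minimized at $x=c^{-1/(d-1)}$, where it equals $1+(d-1)(1-c^{-1/(d-1)})$. This is at least $1$. Using $1-e^{-s}\ge s-s^2/2$ and $(\ln d)^2\le d-1$, it is also at least

$$1+\ln c-\frac{(\ln c)^2}{2(d-1)}\ \ge\ \ln c .$$

Since $1\le L(c)\le c$, we may apply Eq. (4) for $i=y+1,\dots,k$ in turn. The bracket in Eq. (3) is therefore at least $L_{k-y}(c_0)\ge L_k(c_0)$. Thus $\mathbb P[W]\ge\ell_k(m)$, and the theorem follows. □

### 2.2. If $\mathcal F$ is not learnable with $k-1$ bands then success is at most $u_k(m)$

We prove the contrapositive. A selector that beats the game must detect something about the hidden bits, but we cannot control the type on which it does so. We therefore run $k$ boosting processes at once and advance whichever one the selector helps.

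**Theorem 3.** *Let $k\ge1$ and $\gamma>0$. Suppose a selector $\mathcal A$ with $M$ samples and $m$ candidates succeeds with probability at least $u_k(m)+\gamma$ for all $f\in\mathcal F_n$ and all $\mathcal D$. Then the task of Definition 2 can be solved on $\mathcal F_n$ with $k-1$ bands, using*

$$\mathrm{poly}\big(M,m,k,1/\gamma,1/\epsilon,\log(1/\delta)\big)$$

*samples and calls to $\mathcal A$. Given a minimizer $(w,p)$ of $V_m$, the reduction runs in polynomial time.*

Fix such a minimizer and let $\beta=\gamma/(2m)$. A *chain* is a sequence $P_0,\dots,P_k$ of nonempty groups of labeled samples such that every value in $P_{i-1}$ is $\ll$ every value in $P_i$.

A *test* is a Boolean function of the following form. Fix the training samples of $\mathcal A$, its random seed, all candidates but one, and a set $J\subseteq[m]$. On input $S$, place $S$ in the free position and output $1$ if $\mathcal A$ returns a position in $J$.

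The first step is a hybrid argument in the style of Yao (1982).

**Lemma 2.** *Given a chain, let $\pi_i$ be a distribution on $P_i$ and $\nu_i$ a distribution on $P_0$, for each $i\in[k]$. Using only samples from the chain, one can draw a random pair $(i,h)$, with $h$ a test, such that with probability at least $\beta$,*

$$\mathbb E_{\pi_i}h-\mathbb E_{\nu_i}h\ \ge\ \beta. \tag{5}$$

*Proof.* Let $\mathcal D'=\sum_i w_i\big(p_i\pi_i+(1-p_i)\nu_i\big)$. Draw a seed and $M$ training samples from $\mathcal D'$, whose labels are known. Draw types and bits as in the game, and let $J$ be the set of winners. For each $j$, independently draw $X_j\sim\pi_{I_j}$ and $X'_j\sim\nu_{I_j}$.

In hybrid $t\in\{0,\dots,m\}$, candidate $j$ is $X_j$ if $j\le t$ and $B_j=1$, and is $X'_j$ otherwise. Let $a_t$ be the probability that $\mathcal A$ returns a position in $J$ in hybrid $t$.

In hybrid $m$, the candidates are i.i.d. from $\mathcal D'$. By the chain property, every successful position is in $J$, so $a_m\ge u_k(m)+\gamma$. In hybrid $0$, the input of $\mathcal A$ is independent of the bits given the types, so $a_0\le V_m(w,p)=u_k(m)$.

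Choose $t\in[m]$ uniformly. Let $i=I_t$, and let $h$ be the test obtained by freeing position $t$ in hybrid $t$. Write $\Delta$ for the left side of Eq. (5). Given $t$, the types and the bits, the sets $X_t,X'_t$ are independent of the data that define $h$. Therefore

$$\mathbb E[B_t\Delta]=\mathbb E\big[B_t\,(h(X_t)-h(X_t'))\big]=\frac{a_m-a_0}{m}\ge2\beta .$$

Since $B_t\Delta\le\beta+\mathbb 1\{\Delta\ge\beta\}$, we get $\mathbb P[\Delta\ge\beta]\ge\beta$. □

Eq. (5) can be checked by evaluating $h$ on the chain, so we may redraw until it holds. The next step uses the potential function of RankBoost (Freund et al., 2003).

**Lemma 3.** *Suppose a chain has at most $N\ge2$ samples, and let $R=\lceil3\beta^{-2}\ln N\rceil$. From at most $kR$ successful draws in Lemma 2, one obtains a thresholded sum of $R$ tests that is $0$ on all of $P_0$ and $1$ on all of some $P_i$ with $i\ge1$.*

*Proof.* Maintain sums of tests $H_1,\dots,H_k$, initially zero. In each round take $\pi_i\propto e^{-\beta H_i}$ on $P_i$ and $\nu_i\propto e^{\beta H_i}$ on $P_0$. Obtain a pair $(i,h)$ satisfying Eq. (5) and add $h$ to $H_i$. Consider

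$$\Phi_i=\sum_{S\in P_i}\ \sum_{S'\in P_0}e^{\beta(H_i(S')-H_i(S))},$$

which is initially at most $N^2$. The update leaves the other potentials unchanged. By Hoeffding's lemma, it multiplies $\Phi_i$ by

$$\mathbb E_{\pi_i}[e^{-\beta h}]\cdot\mathbb E_{\nu_i}[e^{\beta h}]\ \le\ e^{-\beta^2+\beta^2/4}.$$

Within $kR$ rounds, some $H_i$ receives $R$ tests. At that point $\Phi_i\le N^{2-9/4}<1$. Every term of $\Phi_i$ is then below $1$, so $\min_{P_i}H_i>\max_{P_0}H_i$. □

Algorithm 1 applies Lemma 3 repeatedly. It stops when the remaining high samples are too concentrated to form a chain of large groups. Samples are counted with multiplicity.

> **Algorithm 1** Learning with $k-1$ bands (threshold $z$, $N\ge 2k/\epsilon$ samples)
>
> 1. Let $P_0$ be the samples of value at most $z$, and $Q$ those of value above $\alpha z$. Set $t_0=z$ and $s=\lfloor\epsilon N/(2k)\rfloor$. If $P_0=\emptyset$, return $h\equiv1$ and no bands.
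> 2. For $i=1,\dots,k$:
>    - If fewer than $s$ members of $Q$ have value above $\alpha t_{i-1}$, return the OR of all stored classifiers and the bands $[t_j,\alpha t_j]$ for $1\le j<i$.
>    - Otherwise, let $P_i$ be the $s$ lowest-valued such members, and let $t_i$ be the largest value in $P_i$.
> 3. Apply Lemma 3 to $P_0,\dots,P_k$. Store the classifier, delete the group it separates from $Q$, and go to step 2.

*Proof of Theorem 3.* The groups passed to step 3 form a chain by construction. Each execution of step 3 deletes $s\ge\epsilon N/(4k)$ samples, so at most $U=\lceil4k/\epsilon\rceil kR$ successful draws are needed. Allow $\lceil\beta^{-1}\ln(2U/\delta)\rceil$ attempts for each, and let $\Gamma$ be the resulting bound on the total number of attempts. By Lemma 2, the algorithm completes with probability at least $1-\delta/2$.

Consider the output on the training samples. Every stored classifier vanishes on $P_0$, so no sample violates (a). A sample that violates (b) is still in $Q$ and lies outside the bands. Suppose the last pass stopped at $i$. Then the value of that sample either exceeds $\alpha t_{i-1}$ or lies in $(\alpha t_{j-1},t_j)$ for some $1\le j<i$. Fewer than $s$ samples are of the first kind, and those of the second kind belong to $P_j$. Hence at most $ks\le\epsilon N/2$ samples violate (b).

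Generalization follows by sample compression (Littlestone & Warmuth, 1986), much as in the boosting of partial concepts by Alon et al. (2021). Draw all $\Gamma$ seeds in advance, independently of the samples, and condition on them. A test is specified by $M+m-1$ sample positions, the free position, the set $J$ and the number of a seed. A band is specified by one sample position. The output is thus determined by a string of

$$C=O\big(U\,((M+m)\log N+\log\Gamma)\big)$$

bits, together with the at most $C$ labeled samples whose positions the string names.

Take $N\ge 2k/\epsilon$ such that $N\ge6\epsilon^{-2}(C+\ln(2/\delta))$. An $N$ of the claimed polynomial size exists, since $C$ grows only as $\log^2N$.

For a fixed string, at least $3N/4$ samples are unnamed, and these are independent of the output that the string describes. If at most $\epsilon N/2$ samples violate (a) or (b), the violation rate on the unnamed samples is at most $2\epsilon/3$. When the true violation probability exceeds $\epsilon$, Hoeffding's inequality bounds the chance of this by $e^{-\epsilon^2N/6}$. A union bound over the $2^C$ strings contributes at most $\delta/2$. □

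### 2.3. The classification and the boosting threshold

*Proof of Theorem 1.* The lower bounds follow from Theorem 2, or from guessing when $k=\infty$. For $k=0$, take $\eta=\epsilon\delta$ and apply Markov's inequality to obtain $\alpha$-DOPS.

For the upper bounds, suppose $\sigma_m>u_r(m)$ for some finite $r$ with $1\le r\le k$. Theorem 3 then makes $\mathcal F$ $(\alpha,r-1)$-learnable, contradicting the definition of $k$. Lemma 1 now gives Eq. (1). Both reductions preserve polynomial time. □

Recall that an $\alpha$-PMAC learner uses $\mathrm{poly}(n,1/\epsilon,1/\delta)$ samples to output, with probability $1-\delta$, a function $\tilde f$ that satisfies $\tilde f\le f\le\alpha\tilde f$ on a $1-\epsilon$ fraction of $\mathcal D$.

**Corollary 1.** *For each $m\ge2$, a class is $\alpha$-DOPS if and only if Eq. (2) holds. Suppose it holds, and that the ratio of any two nonzero values of any $f\in\mathcal F_n$ is at most a known $\mu\le2^{\mathrm{poly}(n)}$. Then $\mathcal F$ is $c\alpha$-PMAC-learnable for every constant $c>1$.*

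*Proof.* By Theorem 3, Eq. (2) gives $\kappa=0$, and hence $\alpha$-DOPS. The converse holds because $u_1(m)<1$.

For PMAC learning, draw $O(\epsilon^{-1}\log(2/\delta))$ samples and output $\tilde f\equiv0$ if all their values vanish. Otherwise let $v>0$ be an observed value. Run the learner with no bands at the thresholds $z_j=c^jv/\alpha$ for $|j|\le\lceil\log_c\mu\rceil+1$, dividing $\epsilon$ and $\delta/2$ among them. Let $\tilde f(S)$ be the largest $z_j$ with $h_{z_j}(S)=1$, or $0$ if there is none.

Suppose $S$ satisfies (a) and (b) at every threshold. Then $\tilde f(S)\le f(S)$ by (a). If $f(S)>0$, some $j$ in the range has $c^jv<f(S)\le c^{j+1}v$, and (b) gives $\tilde f(S)\ge z_j\ge f(S)/(c\alpha)$. □

Both reductions have sample complexity polynomial in $m$. The bounds of Theorem 1 for sample-efficient selectors therefore also apply when $m$ grows polynomially with $n$, up to any inverse-polynomial additive error.

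## 3. The Index of Specific Classes

We now show that every threshold $u_k(m)$ is exact, and that every rate in Eq. (1) occurs among submodular functions.

### 3.1. Bounding the index

**Lemma 4.** *If $\mathcal F$ is $\alpha^{k+1}$-PMAC-learnable, then $\kappa(\mathcal F,\alpha)\le k$.*

*Proof.* Take $h=\mathbb 1\{\tilde f>z\}$ and the bands $[\alpha^iz,\alpha^{i+1}z]$ for $i\in[k]$. Conditions (a) and (b) hold wherever $\tilde f\le f\le\alpha^{k+1}\tilde f$. □

For lower bounds, we embed the game in the class. Say that $\mathcal F$ *contains the $k$-game* if, for all large $n$, there are values $v_0\ll\dots\ll v_k$ and disjoint collections of sets $\mathcal C_1,\dots,\mathcal C_k$, each of size $n^{\omega(1)}$, with the following property. For every assignment of bits $B(A)$ to these sets, some $f\in\mathcal F_n$ satisfies

$$f(A)=\begin{cases}v_i&\text{if }A\in\mathcal C_i\text{ and }B(A)=1,\\ v_0&\text{if }B(A)=0.\end{cases}$$

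**Lemma 5.** *If $\mathcal F$ contains the $k$-game, then $\sigma_m\le u_k(m)$ for all $m$, and $\kappa\ge k$.*

*Proof.* Let $(w,p)$ minimize $V_m$. Draw the bits independently, with bias $p_i$ on $\mathcal C_i$, and let $\mathcal D=\sum_iw_i\,\mathrm{Unif}(\mathcal C_i)$. Except with probability $m(M+m)/\min_i|\mathcal C_i|=o(1)$, the candidates are distinct and absent from the training set.

On this event, their bits remain independent with biases $p_i$, given everything the selector sees. The selector succeeds exactly when it names a winner. Its average success probability is thus at most $u_k(m)+o(1)$ as $n\to\infty$, and the same bound holds for some fixed $f$.

If $\kappa<k$, Eq. (1) and Lemma 1 would give $\sigma_m>u_k(m)$ for large $m$. □

### 3.2. Every threshold is attained

**Theorem 4.** *For every $\alpha\ge1$ and every finite $k\ge1$, some class has index $k$ and satisfies $\sigma_m=u_k(m)$ for all $m\ge2$.*

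*Proof.* Split $2^{[n]}$ into parts $1,\dots,k$ according to the binary encoding of a set modulo $k$. Take all functions whose values on part $i$ lie in $\{1,(2\alpha)^i\}$. This class contains the $k$-game, so $\sigma_m\le u_k(m)$ and $\kappa\ge k$.

It is also $(\alpha,k)$-learnable. For $z<1$, use $h\equiv1$. For $z\ge1$, use $h\equiv0$ and one band for each value $(2\alpha)^i$.

Any $f$ and $\mathcal D$ induce a law on pairs (type, bit), and selection is exactly the game under this law. A number of samples independent of $n$ estimates the law within total variation distance $\eta/m$, with probability $1-\eta$. An optimal strategy for the estimated law wins with probability at least $u_k(m)$ under that law, and hence at least $u_k(m)-\eta$ under the true one. Letting $\eta\to0$ gives $\sigma_m\ge u_k(m)$. □

### 3.3. Submodular, XOS and subadditive functions

All functions in this subsection are monotone with $f(\emptyset)=0$. An XOS function is a maximum of nonnegative additive functions. Submodular functions are XOS, and XOS functions are subadditive.

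We use three known results:

- Monotone submodular functions are $O(\sqrt n)$-PMAC-learnable (Balcan & Harvey, 2011).
- Monotone subadditive functions are $O(\sqrt n\log n)$-PMAC-learnable (Balcan et al., 2012).
- There are $n^{\omega(1)}$ subsets of $[n]$ and numbers $r_{\rm low}=O(\log^2n)$ and $r_{\rm high}=\Theta(n^{1/3})$ such that every assignment of these two numbers to the subsets is realized by a matroid rank function (Balcan & Harvey, 2011).

**Theorem 5.** *Let $\alpha=n^a$ for a constant $a>0$.*

1. *If $1/(2a)$ is not an integer, the XOS class and the subadditive class both have index $\lfloor1/(2a)\rfloor$.*
2. *Let $0<b\le1/3$, with $b/a$ not an integer. The submodular functions whose values on nonempty sets lie in $[1,n^b]$ have index $\lfloor b/a\rfloor$. If $a<b<2a$, they satisfy $\sigma_m=u_1(m)$ for every $m\ge 2$.*
3. *The class of all submodular functions has index $1$ if $1/4<a<1/3$. If instead $\alpha=n^{o(1)}$, its index is infinite.*

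*Proof.*

**XOS and subadditive functions:** Let $k=\lfloor1/(2a)\rfloor$. Lemma 4 gives $\kappa\le k$. For $k\ge1$, we adapt the nearly disjoint sets construction of Balcan et al. (2012).

Choose a prime $q\in[\sqrt n/2,\sqrt n]$ and identify $\mathbb F_q^2$ with a subset of $[n]$. Put $v_0=\lceil\ln n\rceil$ and $v_i=(2\alpha)^iv_0$, so that $v_k\le q$ for large $n$. The graphs of polynomials of degree at most $v_0$ form $n^{\omega(1)}$ sets of size $q$, with pairwise intersections at most $v_0$. Divide them nearly equally into $\mathcal C_1,\dots,\mathcal C_k$, and define

$$f(S)=\max\Big\{\min\{|S|,v_0\},\ \max_{i,\ A\in\mathcal C_i:\,B(A)=1}\min\{|S\cap A|,v_i\}\Big\}.$$

This is a maximum of monotone submodular functions, so it is XOS. It takes the values that the $k$-game requires, and Lemma 5 gives $\kappa\ge k$.

**Submodular functions of bounded range:** Let $k=\lfloor b/a\rfloor$. The hypothesis $\mathbb 1\{S\ne\emptyset\}$ is within a factor $n^b$ everywhere, so $\kappa\le k$ by Lemma 4.

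For $k\ge1$, take disjoint blocks $E_1,\dots,E_k$ of $\lfloor n/k\rfloor$ elements each. Let $\mathcal C_i$ be the Balcan–Harvey collection on $E_i$. Let $\rho_i$ be a rank function that equals $r_{\rm high}$ on its sets with bit $1$ and $r_{\rm low}$ on the others. Put $v_0=1+r_{\rm low}$ and $v_i=(2\alpha)^iv_0$. Since $ka<b\le1/3$, we have $v_k\le\min\{n^b,r_{\rm high}\}$ for large $n$. The function

$$f(S)=\min\Big\{v_k,\ \mathbb 1\{S\neq\emptyset\}+\sum_{i=1}^k\min\{v_i-1,\ \rho_i(S\cap E_i)\}\Big\}$$

is monotone submodular, because sums and truncations preserve this property. It lies in the class and realizes the $k$-game. Hence $\kappa\ge k$ and $\sigma_m\le u_k(m)$.

Now let $a<b<2a$, so that $k=1$. Return a uniformly random nonempty candidate, or any candidate if all are empty. Nonempty sets have values in $[1,\alpha^2]$. The choice therefore succeeds if its value is at least $\alpha$, or if no candidate has value at least $\alpha$.

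Let $p$ be the probability that a draw has value at least $\alpha$, given that it is nonempty. With $j\ge1$ nonempty candidates, the success probability is at least

$$p+(1-p)^j\ \ge\ p+(1-p)^m\ \ge\ u_1(m).$$

**All submodular functions:** The preceding construction realizes the $k$-game whenever $ka<1/3$. It does so for every fixed $k$ when $\alpha=n^{o(1)}$. For $a>1/4$ the class is $\alpha^2$-PMAC-learnable, so Lemma 4 gives $\kappa\le1$. □

For example, take XOS functions and $\alpha=n^{1/5}$. The best achievable success probability is $(1+o(1))(\ln\ln m)/m$. With $\alpha=n^{1/7}$, it is $(1+o(1))(\ln\ln\ln m)/m$.

## 4. Conclusions

Tolerating failure does very little to enlarge the family of classes that can be optimized from samples. The equivalence of Rosenfeld et al. (2018) extends to every success probability above $u_1(m)\sim(\ln m)/m$. It extends no further, even among submodular classes. Below that threshold, the possible rates form a discrete hierarchy, and each level corresponds to a weaker form of learning.

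Our results use exact labels and guarantees that hold for every distribution. They determine $\sigma_m$ to first order as $m$ grows, while for fixed $m$ they generally only confine it to an interval. It remains open whether a similar classification holds for restricted families of distributions, where the reweighting in Algorithm 1 is unavailable.

# Appendix

## A. Deferred Analysis from Section 2

*Proof of Lemma 1.* With one type, each position wins with probability $p+(1-p)^m$. This is minimized when $(1-p)^{m-1}=1/m$, which gives the formula for $u_1(m)$.

In general, put $q_i=w_ip_i$ and $W_i=\prod_{j:I_j>i}(1-p_{I_j})$. Given the types, a position of type $i$ wins at a positive level with probability $p_iW_i$. It wins at level $0$ only if all bits vanish. Therefore

$$V_m(w,p)\le e^{-m\sum_iq_i}+\mathbb E\max_i p_iW_i,\qquad \mathbb E W_i=\Big(1-\sum_{l>i}q_l\Big)^m. \tag{6}$$

**Fixed $k$:** Write $L_i=L_i(m)$ and $Z=k-1+\sqrt{L_k}$. Choose

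$$q_i=L_i/m,\qquad w_i=1/Z\ \ (i<k),\qquad w_k=\sqrt{L_k}/Z .$$

Then $p_i=q_i/w_i\le1$ for large $m$. The first term of Eq. (6) is at most $e^{-L_1}\le1/m$. For $i<k$,

$$p_i\,\mathbb EW_i\ \le\ \frac{ZL_i}{m}\,e^{-L_{i+1}}\ \le\ \frac Zm,$$

while $p_k=Z\sqrt{L_k}/m$. Bounding the maximum by the sum gives

$$u_k(m)\ \le\ \frac{1+\big(k-1+\sqrt{L_k(m)}\big)^2}{m}\ =\ (1+o(1))\frac{L_k(m)}m .$$

**Unbounded $k$:** Fix $\tau\in(0,1)$ and use $r=\lceil(1+\tau)\tau^{-1}\ln m\rceil$ types. Relabel them $i=0,\dots,r-1$ from highest to lowest. Choose $q_i=\tau/m$ and $w_i\propto e^{-\tau(1-\tau)i}$. With $c_\tau=\tau/(1-e^{-\tau(1-\tau)})$, we have, for large $m$,

$$p_i\ \le\ \frac{c_\tau\, e^{\tau(1-\tau)i}}{m}\ \le\ c_\tau\, m^{-\tau^2}\ \le\ 1 .$$

The first term of Eq. (6) is at most $e^{-\tau r}\le m^{-1-\tau}$. Exactly $i$ types are higher than type $i$, so $\mathbb EW_i\le e^{-\tau i}$. Moreover,

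$$m\,\mathbb E\max_ip_iW_i\ \le\ c_\tau+c_\tau\sum_{i<r}e^{\tau(1-\tau)i}\ \mathbb E\big(W_i-e^{-\tau i}\big)_+ . \tag{7}$$

The $i$-th summand is at most $e^{-\tau^2i}$, which is summable.

For fixed $l$, the weight $w_l$ is bounded away from $0$ as $m\to\infty$. The number $N_l$ of positions of type $l$ thus satisfies $N_l/(mw_l)\to1$ in probability. For fixed $i$, it follows that

$$W_i=\prod_{l<i}\Big(1-\frac{\tau}{mw_l}\Big)^{N_l}\ \longrightarrow\ e^{-\tau i}\quad\text{in probability.}$$

Since $W_i\le1$, each summand in Eq. (7) tends to $0$. By dominated convergence, so does the sum. Hence

$$\limsup_{m\to\infty}\ m\inf_ku_k(m)\ \le\ c_\tau .$$

Finally, $c_\tau\to1$ as $\tau\to0$. □
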